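# Beyond One Bit per Label: Minimax Rates for Straight-Through Training of Binary-Activation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-layer network with binary activations, each label is a weighted sum of $m$ one-bit measurements of the same filter. The existing finite-sample guarantees for the straight-through estimator (STE) in this model get worse as $m$ grows. We ask how many one-bit measurements such a label is worth. For Gaussian inputs, second-layer weights $v_j$ and noise level $\sigma$, the answer is $m_\sigma=\sum_j v_j^2/(v_j^2+\sigma^2)$, up to a universal constant. Given $N\gtrsim n$ samples, an STE method with a shrinking backward window estimates a filter of length $n$ with error $O(n/(Nm_\sigma))$, and no estimator has a better rate. Without noise, the method therefore does as well as if all $Nm$ hidden activations were observed. For binary weights, its last iterate reaches the teacher and stays there given $O(n(1+\sigma^2/\|v\|^2))$ samples. Finally, for $v\in\{\pm1\}^m$ and noiseless labels, we show that the benefit of many patches sets in at exactly two labels per weight. Above this ratio, error $O(1/m)$ is attainable in polynomial time. Below it, the error of every estimator stays bounded away from zero, however large $m$ is.

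**Keywords.** quantization, straight-through estimator, 1-bit compressed sensing, minimax rate, label proportions

**MSC codes.** 68T07, 68Q32, 62C20, 94A12

## 1 Introduction

Networks with binary activations are cheap to evaluate, but their loss is piecewise constant in the weights. They are usually trained with the straight-through estimator (STE) [3, 11], which uses a substitute for the derivative of the activation in the backward pass. A standard model for studying this heuristic is the two-layer network

$$y(w;Z)=\sum_{j=1}^m v_j\,\theta(z_j^\top w),\qquad \theta(x)=\mathbf 1_{\{x\ge0\}},$$

in which one filter $w\in\mathbb R^n$ acts on $m$ Gaussian patches and the resulting bits are pooled with known weights $v$ [16, 21].

Jeong, Xin and Yin [14] gave the first sample complexity bounds for STE in this model. They treat each patch as a measurement in 1-bit compressed sensing and bound the interaction between patches as an error term. When $v\in\{\pm1\}^m$, their guarantees require order $m^2n^2$ samples for the averaged iterate to identify a binary teacher, and order $m^2n^4$ for the last iterate to visit it.

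Their reduction raises a question: *how many one-bit measurements is one pooled label worth?* Their bounds suggest less than one. It cannot be more than $m$, and a sum of $m$ bits carries only about $\frac12\log_2m$ bits of entropy. We show that once $N$ exceeds a constant multiple of $n$, a noiseless label is nevertheless worth all $m$ measurements, up to a constant factor, and that an STE method extracts them.

### 1.1 Contributions

- We determine the minimax rate for every second layer $v$ and every noise level $\sigma$. For $s$-sparse filters and $N\gtrsim d=s\log(en/s)$, it is $\min\{1,d/(Nm_\sigma)\}$. An STE method attains it in logarithmically many full-batch steps. The upper bound needs only a first moment of the noise.

- For the binary weights of [14], the same method converges exactly, in the last iterate, from $O(n(1+\sigma^2/\|v\|^2))$ samples. Label noise does not make it leave the optimum.

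- For $v\in\{\pm1\}^m$ without noise, we prove that $N=2n$ is the sharp threshold for the error to vanish as $m\to\infty$. The threshold is the same for polynomial-time algorithms and for arbitrary estimators.

The table compares guarantees for $v\in\{\pm1\}^m$, omitting constants.

| Task | Earlier bound | This paper |
|---|---|---|
| Error for $s$-sparse weights | $\sqrt{(1+\sigma^2/m)\,d/N}$ [10] | $(1+\sigma^2)\,d/(mN)$ |
| Samples to identify binary weights by STE | $(m+\sigma)^2n^2$ [14] | $(1+\sigma^2/m)\,n$ |
| Samples for the last iterate to reach them | $(m+\sigma)^2n^4$ [14] | $(1+\sigma^2/m)\,n$ |

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(w,r)$ for a closed ball. The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $c,C,C'$ denote positive universal constants. Two unit vectors at distance $\epsilon$ make an angle $\vartheta\in[\epsilon,\pi\epsilon/2]$, and a Gaussian patch gives them different activations with probability $\vartheta/\pi$.

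## 2 Background and Related Work

**Straight-Through Estimator.** The population STE gradient of this network was analyzed in [16, 21], and the finite-sample problem in [14]. Later work treats one-pass dynamics for quantized linear regression [12] and generalization through stability [22]. Passing gradients only through preactivations in a window is the clipped STE of [11]. Sharpening the surrogate during training is an established practical device [18].

**1-bit Compressed Sensing.** For $m=1$, normalized binary iterative hard thresholding [13] attains error $s/N$ up to logarithms [9, 17]. Our iteration has the same form, a gradient step followed by a projection, and our analysis follows the approximate invertibility approach of those papers. The closest work for general $m$ is by Genzel and Jung [10], who study sums of nonlinear measurements and ask about the role of the number of summands. Their Lasso bound allows unknown nonlinearities. In that bound, increasing $m$ suppresses the additive noise but leaves an error of order $\sqrt{d/N}$.

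**Learning from Label Proportions.** If all $v_j=1$, a sample is a bag of instances with its label count. Brahmbhatt, Saket and Raghuveer [6] learn Gaussian halfspaces in polynomial time from bags with a prescribed count. In their most favorable case they use $O(n\epsilon^{-2}\log n)$ bags. Distribution-free rates of order $1/N$ appear in [7, 15]. We know of no earlier efficient method with error of order $n/(Nm)$.

**Localization and Message Passing.** Restricting attention to a shrinking band around the current hyperplane comes from margin-based learning [1, 2, 20]. There the label of each point in the band is available, whereas here only a weighted sum over all patches is seen. Our algorithm for the threshold is a variant of generalized approximate message passing [19], analyzed with the state evolution theorem of [4]. The entropy count behind the factor 2 is familiar from coin weighing [8].

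## 3 Problem Setup

Let $n\ge2$. We observe $N$ independent copies $(Z^{(i)},y^{(i)})$ of a pair $(Z,y)$ with

$$y=v^\top\theta(Zw^*)+\xi,\qquad\|w^*\|=1.$$

The vector $v\in\mathbb R^m$ is known. Patches with $v_j=0$ can be deleted, so we take all $v_j\neq0$.

**Assumption 1 (Input Data).** The rows $z_1,\dots,z_m$ of $Z$ are independent $\mathcal N(0,I_n)$ vectors.

**Assumption 2 (Label Noise).** The noise $\xi$ is independent of $Z$, and $\mathbb E|\xi|\le\sigma$ for a known $\sigma\ge0$.

Both assumptions hold throughout. Define the *effective number of patches*

$$m_\sigma=\sum_{j=1}^m\frac{v_j^2}{v_j^2+\sigma^2}.$$

We consider two classes of teachers. The first is the binary set $\mathbb Q_1=\{\pm1/\sqrt n\}^n$. The second is the set $\Sigma_s$ of unit vectors with at most $s$ nonzero entries, for which we put $d=s\log(en/s)$. The case $s=n$ is the whole sphere, with $d=n$.

### 3.1 Windowed STE-Gradient Method

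Fix a unit vector $w$ and a scale $r\in(0,2]$. For one sample, define

$$J=\{j:|z_j^\top w|\le4r\},\qquad A=\sum_{j\in J}v_j^2,\qquad S=\sqrt{\sigma^2+A},\qquad\omega=A/S^2.$$

Let $\psi$ clip its argument to $[-M,M]$, with $M=10^4$. We have not optimized any constants. The windowed STE-gradient is

$$G_r(w)=\psi\!\left(\frac{v^\top\theta(Zw)-y}{S}\right)\frac1S\sum_{j\in J}v_jz_j.\tag{1}$$

If $J$ is empty, set $G_r(w)=0$ and $\omega=0$. Formula (1) is backpropagation for the Huber loss of the normalized residual, with $S$ held constant and $\theta'(x)$ replaced by $\mathbf 1_{\{|x|\le4r\}}$.

Each patch lies in $J$ with probability $\beta_r=2\Phi(4r)-1$. Put $p_r=\mathbb E\omega$ and define

$$\eta_r=\frac{\sqrt{2\pi}\,\beta_r}{p_r},\qquad F_r(w)=w-\frac{\eta_r}{N}\sum_{i=1}^NG_r^{(i)}(w).$$

The step size $\eta_r$ depends only on known quantities. Indeed, $p_r=1-(1-\beta_r)^m$ if $\sigma=0$, and otherwise

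$$p_r=1-\int_0^\infty e^{-x}\prod_{j=1}^m\big(1-\beta_r+\beta_re^{-xv_j^2/\sigma^2}\big)\,dx.$$

The weights are quantized to a codebook $\mathcal W_r$. For binary teachers, $\mathcal W_r=\mathbb Q_1$. For teachers in $\Sigma_s$, it consists of the $s$-sparse vectors in the lattice $\frac{r}{16\sqrt s}\mathbb Z^n$. In that case a nearest codeword is found by keeping the $s$ entries of largest magnitude and rounding them.

> **Algorithm 1** (Windowed STE Training).
>
> **Input:** an integer $T$ and a unit vector $w^0$. Set $r_t=2^{1-\min\{t,T\}}$.
>
> **For** $t=0,1,2,\dots$
>
> 1. Compute $x^{t+1}=F_{r_t}(w^t)$.
> 2. Let $u^{t+1}$ be a point of $\mathcal W_{r_t}$ nearest to $x^{t+1}$.
> 3. Set $w^{t+1}=u^{t+1}/\|u^{t+1}\|$, or $w^{t+1}=w^t$ if $u^{t+1}=0$.

Every step reuses the same data, and its gradient costs $O(Nmn)$ operations. The method differs from that of [14] in two ways. It uses (1) in place of the ReLU STE, and it starts each step from the quantized weights instead of accumulating latent weights.

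## 4 Main Results

### 4.1 The Minimax Rate

**Theorem 1.** There is a universal constant $C$ with the following property. Let $w^*\in\Sigma_s$ and $N\ge Cd$. Put $\varepsilon=Cd/(Nm_\sigma)$, and let $T$ be the least nonnegative integer with $2^{1-T}\le\varepsilon$. Then, from any fixed $w^0$, Algorithm 1 satisfies

$$\|w^T-w^*\|\le\frac{Cd}{Nm_\sigma}$$

with probability at least $1-e^{-d}\log_2(2m)$.

**Theorem 2.** Let $2\le s\le n$ and $\xi\sim\mathcal N(0,\sigma^2)$, where $\sigma\ge0$. For every $N$ and every estimator $\widehat w$, some $w^*\in\Sigma_s$ satisfies

$$\mathbb P\left(\|\widehat w-w^*\|\ge c\min\Big\{1,\frac{d}{Nm_\sigma}\Big\}\right)\ge\frac14.$$

Without noise, $m_\sigma=m$ whatever the sizes and signs of the $v_j$. Theorem 2, applied with one patch and $Nm$ samples, then shows that revealing all hidden activations would improve the rate by at most a constant factor. With noise, a patch counts fully if $|v_j|\gtrsim\sigma$, and counts about $v_j^2/\sigma^2$ otherwise. The rate in $N$ remains $1/N$.

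### 4.2 Last-Iterate Convergence for Binary Weights

**Theorem 3.**

(a) Let $w^*\in\mathbb Q_1$, $N\ge Cn(1+\sigma^2/\|v\|^2)$ and $T=\lfloor\frac12\log_2n\rfloor+1$. With probability at least $1-e^{-\sqrt n}$, for every $w^0\in\mathbb Q_1$, Algorithm 1 satisfies $w^t=w^*$ for all $t\ge T$.

(b) Let $\xi\sim\mathcal N(0,\sigma^2)$ and $N\le n\sigma^2/(2\|v\|^2)$. Then every estimator fails to recover some $w^*\in\mathbb Q_1$ with probability at least $1/4$.

The sample size in (a) is therefore optimal up to a constant when $\sigma\gtrsim\|v\|$. The ratio $\|v\|_1/\|v\|$, which governs the bounds in [14], does not appear.

### 4.3 A Threshold at Two Labels per Weight

For $v\in\{\pm1\}^m$ we can locate the sample size at which the gain from pooling begins.

**Theorem 4.** Let $v\in\{\pm1\}^m$ and $\xi=0$.

(a) Let $w^*$ be uniform on the unit sphere. For every $m$, every $N\le2n-4$, every $\epsilon\le1/2$ and every estimator,

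$$\mathbb P(\|\widehat w-w^*\|\le\epsilon)\le27^n\,\epsilon^{(2n-2-N)/4}.$$

(b) Fix $m$, and let $n\to\infty$ with $N/n\to\alpha>2$. There is an algorithm that makes $O_\alpha(\log(2m))$ passes over the data and satisfies, for every unit teacher,

$$\mathbb P\left(\|\widehat w-w^*\|\le\frac{4}{(\alpha-2)m}\right)\to1.$$

If $N\le\alpha n$ with $\alpha<2$, part (a) shows that the error exceeds $100^{-4/(2-\alpha)}$ with probability tending to one, uniformly in $m$. Counting the entropy of the labels would give only a lower bound of order $m^{-\alpha/2}$.

**Corollary 1.** In the setting of Theorem 4(b), suppose that $w^*\in\mathbb Q_1$ and $m\ge m_0(\alpha)$. Then $w^*$ can be recovered exactly in polynomial time, with probability tending to one.

## 5 Proof Ideas

This section proves Theorems 1 and 3(a) from two single-sample estimates, which are established in Appendix A. The lower bounds are proved in Appendix B, and Theorem 4(b) and Corollary 1 in Appendix C.

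Here is an informal account for $v\in\{\pm1\}^m$ without noise. At distance $r\ge1/m$ from the teacher, about $mr$ activations are wrong, and nearly all of them lie in the window. They produce a mean gradient of norm about $mr$, before normalization. The residual has size $\sqrt{mr}$, and so does each coordinate of $\sum_{j\in J}v_jz_j$. The sampling error therefore has norm about $mr\sqrt{n/N}$. Its ratio to the mean does not depend on $r$, so $O(n)$ samples keep halving the error down to $r\approx1/m$. Below that scale only $Nmr$ samples have a nonempty window, and progress continues while $Nmr\gtrsim n$. Normalization and clipping extend this mechanism to arbitrary $v$ and to noise.

### 5.1 Concentration Bound for the Windowed STE-Gradient

**Lemma 1 (Drift).** If $\|w\|=1$ and $\|w-w^*\|\le r\le2$, then

$$\|\eta_r\,\mathbb EG_r(w)-(w-w^*)\|\le r/64.$$

**Lemma 2 (Moments).** For unit vectors $w,a$, every $r\in(0,2]$ and every integer $k\ge2$,

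$$\mathbb E|a^\top G_r(w)|^k\le k!\,M^kp_r,\qquad p_r\ge\tfrac17\min\{1,rm_\sigma\}.$$

**Theorem 5.** There is a universal constant $c_0>0$ such that the following holds with

$$\Lambda_r=c_0N\min\{1,rm_\sigma\}.$$

For unit vectors $w,a$ with $\|w-w^*\|\le r\le2$, and every $k\ge1$,

$$\mathbb P\big(|a^\top(F_r(w)-w^*)|>kr/32\big)\le2e^{-5k\Lambda_r}.$$

*Proof.* By Lemma 2 and the moment form of Bernstein's inequality [5, Section 2.8],

$$\mathbb P\left(\Big|\sum_{i=1}^Na^\top\big(G_r^{(i)}-\mathbb EG_r\big)\Big|>x\right)\le2\exp\left(-\frac{x^2}{4Np_rM^2+2Mx}\right).$$

By Lemma 1, the event in the theorem requires the absolute value on the left to exceed $Nkr/(64\eta_r)$. Since $\sqrt{2\pi}\beta_r\le8r$, this number is at least $x=kNp_r/512$. For this $x$ and $k\ge1$, the right side is at most $2e^{-ckNp_r}$. The lower bound on $p_r$ finishes the proof. ∎

**Remark 1.** The ReLU STE-gradient $\widetilde\nabla L$ of [14] has no such contraction property at small scales. Take Gaussian noise, and fix $w$ at distance $\epsilon$ and angle $\vartheta$ from $w^*$. The mean of $\widetilde\nabla L(w)$ is $\|v\|^2(w-w^*)/(2\sqrt{2\pi})$. In each direction orthogonal to $w$ and $w^*$, one sample has variance

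$$\mathbb E\Big[(v^\top\theta(Zw)-y)^2\sum_jv_j^2\,\theta(z_j^\top w)\Big]=\tfrac12\|v\|^2\big(\|v\|^2\vartheta/\pi+\sigma^2\big),$$

by the symmetry $(Z,\xi)\mapsto(-Z,-\xi)$. Adding squared bias and variance, and minimizing over the step size $\eta$, gives

$$\mathbb E\|w-\eta\widetilde\nabla L(w)-w^*\|^2\ge\frac{\epsilon^2V}{\epsilon^2+V},\qquad V=\frac{4(n-2)}{N}\Big(\epsilon+\frac{\pi\sigma^2}{\|v\|^2}\Big).$$

Such a step can halve the root mean square error only if $\epsilon\ge12(n-2)/N$, whatever $m$ is. This is a statement about one step from a fixed point, and gives no lower bound for whole trajectories.

### 5.2 Finite-Sample Convergence Analysis

Because the weights are quantized, only finitely many iterates are possible near the teacher at each scale. A union bound therefore handles the reuse of data.

**Lemma 3 (One Step).** Let $r\in(0,2]$ satisfy $\Lambda_r\ge1$. Let $\mathcal A$ be a deterministic set of at most $e^{\Lambda_r}$ unit vectors in $\mathbb B(w^*,r)$. Suppose that

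$$\operatorname{dist}(w^*,\mathcal W_r)\le r/32,\qquad|\mathcal W_r\cap\mathbb B(w^*,kr)|\le e^{k\Lambda_r}\quad(k=1,2,\dots).$$

Then, with probability at least $1-e^{-\Lambda_r}$, for every $w\in\mathcal A$, each codeword $u$ nearest to $F_r(w)$ satisfies

$$\|u-w^*\|\le r/4,\qquad\big\|u/\|u\|-w^*\big\|\le r/2.$$

*Proof.* Fix a codeword $u^\circ$ within $r/32$ of $w^*$. For an integer $k\ge1$, consider the codewords $u$ with

$$kr/8<\|u-u^\circ\|\le(k+1)r/8.$$

They lie in $\mathbb B(w^*,kr)$, so there are at most $e^{k\Lambda_r}$ of them. For such a $u$, put $a=(u-u^\circ)/\|u-u^\circ\|$. If $u$ is at least as close to $F_r(w)$ as $u^\circ$ is, then $a^\top(F_r(w)-u^\circ)\ge\|u-u^\circ\|/2$. Hence

$$a^\top(F_r(w)-w^*)>kr/16-r/32\ge kr/32.$$

By Theorem 5, the probability that this happens for some $w$, $k$ and $u$ is at most

$$e^{\Lambda_r}\sum_{k\ge1}2e^{-4k\Lambda_r}\le e^{-\Lambda_r}.$$

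Outside this event, every nearest codeword lies within $r/8+r/32<r/4$ of $w^*$. In particular it is nonzero. Normalizing it moves it by $|\|u\|-1|\le\|u-w^*\|$. ∎

*Proof of Theorem 1.* Take $C=6/c_0$. Rounding $w^*$ to the lattice moves it by at most $r/32$.

To count codewords in $\mathbb B(w^*,kr)$, fix a set of $s$ coordinates. The lattice cells around the codewords supported there are disjoint and lie in an $s$-dimensional ball of radius $2kr$. This ball has volume at most $(2\pi e/s)^{s/2}(2kr)^s$. Therefore

$$|\mathcal W_r\cap\mathbb B(w^*,kr)|\le\binom ns(133k)^s\le e^{6kd}.$$

Define the deterministic sets $\mathcal A_0=\{w^0\}$ and

$$\mathcal A_{t+1}=\{u/\|u\|:u\in\mathcal W_{r_t}\cap\mathbb B(w^*,r_t/4)\}.$$

For $t\le T$, the set $\mathcal A_t$ lies in $\mathbb B(w^*,r_t)$ and has at most $e^{6d}$ elements. For $t<T$,

$$c_0N\ge6d,\qquad c_0Nr_tm_\sigma=6d\,r_t/\varepsilon\ge6d\cdot2^{T-1-t}.$$

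Thus $\Lambda_{r_t}\ge6d$, and Lemma 3 applies at each of these scales. If none of the applications fails, induction gives $w^t\in\mathcal A_t$ for all $t\le T$. In particular, $\|w^T-w^*\|\le r_T\le\varepsilon$.

At most $2+\log_2m$ scales have $r_tm_\sigma>1$, and each fails with probability at most $e^{-6d}$. The other scales contribute at most $\sum_{i\ge0}e^{-6d\,2^i}\le2e^{-6d}$. The total is at most $e^{-d}\log_2(2m)$. ∎

*Proof of Theorem 3(a).* A binary vector in $\mathbb B(w^*,R)$ differs from $w^*$ in at most $xn$ coordinates, where $x=\min\{1,R^2/4\}$. Since $\log(e/x)\le2/\sqrt x$,

$$|\mathbb Q_1\cap\mathbb B(w^*,R)|\le e^{nx\log(e/x)}\le e^{nR}.$$

Also $m_\sigma\ge\|v\|^2/(\|v\|^2+\sigma^2)$. With $C=6/c_0$, this gives, for all $r\le2$,

$$\Lambda_r\ge\frac{c_0Nr}{2}\min\{1,m_\sigma\}\ge3nr.\tag{2}$$

The choice of $T$ gives $1/\sqrt n\le r_T<2/\sqrt n$. Apply Lemma 3 at the scales $r_0,\dots,r_T$, with $\mathcal A=\mathbb Q_1\cap\mathbb B(w^*,r_t)$. The total failure probability is at most $\sum_{i\ge0}e^{-3\cdot2^i\sqrt n}\le e^{-\sqrt n}$.

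On the remaining event, $\|w^T-w^*\|<2/\sqrt n$, so $w^T=w^*$. The application at scale $r_T$ shows that this step maps $w^*$ to itself. All later steps use the same map. ∎

## 6 Concluding Remarks

Once the number of samples exceeds a constant multiple of the number of weights, a pooled label is worth $m_\sigma$ one-bit measurements. An STE method achieves this by matching its backward window to its current error. For noiseless labels and $v\in\{\pm1\}^m$, the gain begins at two labels per weight.

Our guarantees concern a fixed teacher, independent Gaussian patches and a known bound on the noise. They do not cover the algorithm of [14] itself. For binary weights with $\sigma\ll\|v\|$ and large $m$, we do not claim that a linear sample size is necessary, and the threshold 2 is proved sharp only for real weights.

## References

1. P. Awasthi, M.-F. Balcan, P. M. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.
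2. M.-F. Balcan, A. Broder, T. Zhang. Margin based active learning. *COLT*, 2007.
3. Y. Bengio, N. Léonard, A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.
4. R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 2020. arXiv:1708.03950.
5. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
6. A. Brahmbhatt, R. Saket, A. Raghuveer. PAC learning linear thresholds from label proportions. *NeurIPS*, 2023. arXiv:2310.10098.
7. R. Busa-Fekete, T. Dick, C. Gentile, H. Kaplan, T. Koren, U. Stemmer. Nearly optimal sample complexity for learning with label proportions. *ICML*, 2025.
8. P. Erdős, A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1963.
9. M. P. Friedlander, H. Jeong, Y. Plan, Ö. Yılmaz. NBIHT: An efficient algorithm for 1-bit compressed sensing with optimal error decay rate. *IEEE Trans. Inform. Theory*, 2022.
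10. M. Genzel, P. Jung. Recovering structured data from superimposed non-linear measurements. *IEEE Trans. Inform. Theory*, 2020. arXiv:1708.07451.
11. I. Hubara, M. Courbariaux, D. Soudry, R. El-Yaniv, Y. Bengio. Quantized neural networks: Training neural networks with low precision weights and activations. arXiv:1609.07061.
12. Y. Ichikawa, S. Kashiwamura, A. Sakata. High-dimensional learning dynamics of quantized models with straight-through estimator. arXiv:2510.10693.
13. L. Jacques, J. N. Laska, P. T. Boufounos, R. G. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inform. Theory*, 2013.
14. H. Jeong, J. Xin, P. Yin. Beyond discreteness: Sample complexity analysis of straight-through estimator for 1-bit quantization. arXiv:2505.18113.
15. G. Li, L. Chen, A. Javanmard, V. Mirrokni. Optimistic rates for learning from label proportions. *COLT*, 2024.
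16. Z. Long, P. Yin, J. Xin. Recurrence of optimum for training weight and activation quantized networks. arXiv:2012.05529.
17. N. Matsumoto, A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. *J. ACM*, 2024.
18. H. Qin et al. Forward and backward information retention for accurate binary neural networks. *CVPR*, 2020.
19. S. Rangan. Generalized approximate message passing for estimation with random linear mixing. *ISIT*, 2011.
20. S. Yan, C. Zhang. Revisiting Perceptron: Efficient and label-optimal learning of halfspaces. *NeurIPS*, 2017.
21. P. Yin, J. Lyu, S. Zhang, S. Osher, Y. Qi, J. Xin. Understanding straight-through estimator in training activation quantized neural nets. *ICLR*, 2019.
22. Y. Ying. Stability and generalization of straight-through estimators for training two-layer quantized neural networks. arXiv:2609.06430.

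# Supplementary Materials

## A Estimates for the Windowed STE-Gradient

Fix unit vectors $w,a$, and drop the subscript $r$. Put $D_j=\theta(z_j^\top w)-\theta(z_j^\top w^*)$. When $J\ne\emptyset$, define

$$X=\frac1S\sum_{j\in J}v_j\,a^\top z_j,\qquad Y=\frac1S\sum_{j\in J}v_jD_j,\qquad W=\frac1S\Big(\sum_{j\notin J}v_jD_j-\xi\Big).$$

Set all three to zero otherwise. Then $a^\top G=X\psi(Y+W)$.

Given $J$, the rows are independent and each has a symmetric law. Almost surely, $D_j$ is an odd function of $z_j$. Consequently $X$ and $Y$ are conditionally centered, and $(X,Y)$ is conditionally independent of $W$.

For $j\in J$, split $z_j$ into its component along $w$, which is a truncated normal, and its independent Gaussian remainder. This writes $X$ as a linear combination of independent symmetric variables whose even moments are at most those of a standard normal. The squared coefficients sum to $\omega$. The same description applies to $Y$, since $|D_j|\le1$. Expanding the powers gives

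$$\mathbb E[X^{2k}\mid J]\le(2k-1)!!\,\omega^k,\qquad\mathbb E[Y^{2k}\mid J]\le(2k-1)!!\,\omega^k.\tag{3}$$

### A.1 Proof of Lemma 1

**Step 1: Wrong activations outside the window.** Let $O=\{j\notin J:D_j\ne0\}$. Choose a plane containing $w$ and $w^*$, and let $R$ be the length of the projection of $z_j$ onto it. Then $\mathbb P(R>x)=e^{-x^2/2}$.

The event $\{D_j\ne0\}$ depends only on the direction of this projection. It is therefore independent of $R$, and its probability is at most $r/2$. On this event,

$$|z_j^\top w|\le|z_j^\top(w-w^*)|\le Rr.$$

Thus $j\in O$ implies $R>4$. The component of $z_j$ orthogonal to the plane is centered and independent of $D_j\mathbf 1_{\{j\in O\}}$. It follows that

$$\delta:=\mathbb P(j\in O)\le\tfrac r2e^{-8},\qquad\big\|\mathbb E[z_jD_j\mathbf 1_{\{j\in O\}}]\big\|\le\tfrac r2\,\mathbb E[R\mathbf 1_{\{R>4\}}]\le\tfrac{5r}2e^{-8}.\tag{4}$$

**Step 2: The mean without clipping.** Cross terms vanish given $J$, so

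$$\mathbb E[XY\mid J]=\frac\omega\beta\,a^\top\mathbb E[z_1D_1\mathbf 1_{\{1\in J\}}].$$

Since $\mathbb E[z_1D_1]=(w-w^*)/\sqrt{2\pi}$, (4) gives

$$\big|\eta\,\mathbb E[XY]-a^\top(w-w^*)\big|\le\sqrt{2\pi}\,\tfrac{5r}2e^{-8}.\tag{5}$$

**Step 3: The effect of clipping.** Let $\Delta=\psi(Y+W)-\psi(W)-Y$. Since $\mathbb E[X\psi(W)]=0$, we have $a^\top\mathbb EG-\mathbb E[XY]=\mathbb E[X\Delta]$.

The map $\psi$ is nondecreasing and 1-Lipschitz, so $|\Delta|\le|Y|$. Moreover, $\Delta=0$ when $|Y|,|W|\le M/2$. By (3), $\mathbb E[|X|Y^2\mid J]\le2\omega$ and $\mathbb E[|XY|\mid J]\le\omega$. Conditional independence now yields

$$|\mathbb E[X\Delta]|\le\frac{4p}M+\mathbb E\big[\omega\mathbf 1_{\{|W|>M/2\}}\big].$$

Put $B=\sum_{j\in O}v_j^2$, and condition on $(J,O)$ with $J\ne\emptyset$. The variables $D_j$ with $j\in O$ are independent symmetric signs. If $B\le A$, both $|\xi|$ and $|\sum_{j\in O}v_jD_j|$ therefore have conditional mean at most $S$. By Markov's inequality, each exceeds $MS/4$ with conditional probability at most $4/M$. Hence

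$$|\mathbb E[X\Delta]|\le\frac{12p}M+\mathbb E\big[\omega\mathbf 1_{\{B>A\}}\big].\tag{6}$$

**Step 4: Large weights outside the window.** The last term must be bounded uniformly in $v$. Condition on the set $J\cup O$, assumed nonempty. This fixes $V=A+B$. Each element of $J\cup O$ lies in $O$ with conditional probability $\lambda=\delta/(\delta+\beta)$. By Markov's inequality, the event $\{B>A\}=\{B>V/2\}$ has conditional probability at most $2\lambda$. Furthermore,

$$\frac A{\sigma^2+V}\le\omega\le\frac V{\sigma^2+V},\qquad\mathbb E[A\mid J\cup O]=(1-\lambda)V.$$

Combining these facts and averaging gives

$$\mathbb E\big[\omega\mathbf 1_{\{B>A\}}\big]\le\frac{2\lambda}{1-\lambda}\,\mathbb E\omega=\frac{2\delta p}\beta.\tag{7}$$

Multiply (6) by $\eta=\sqrt{2\pi}\beta/p$, and use (4), (5), (7) and $\sqrt{2\pi}\beta\le8r$. We obtain

$$\big|a^\top\big(\eta\,\mathbb EG-(w-w^*)\big)\big|\le\Big(\tfrac72\sqrt{2\pi}\,e^{-8}+\frac{96}M\Big)r<\frac r{64}.$$

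The unit vector $a$ was arbitrary. ∎

### A.2 Proof of Lemma 2

We have $(2k-1)!!\le(k!)^2$ and $\omega\le1$. For $k\ge2$, (3) and the Cauchy–Schwarz inequality give $\mathbb E[|X|^k\mid J]\le k!\,\omega$. The moment bound follows from $|a^\top G|\le M|X|$.

For the bound on $p$, put

$$\kappa=\sum_{j\in J}\frac{v_j^2}{v_j^2+\sigma^2},\qquad\mu=\mathbb E\kappa=\beta m_\sigma.$$

Then $\omega\ge\kappa/(1+\kappa)$. This is immediate if $\sigma=0$, and follows from $A/\sigma^2\ge\kappa$ otherwise. Since $\kappa$ is a sum of independent variables in $[0,1]$, we have $\mathbb E\kappa^2\le\mu+\mu^2$. By the Cauchy–Schwarz inequality,

$$p\ge\frac{(\mathbb E\kappa)^2}{\mathbb E[\kappa(1+\kappa)]}\ge\frac\mu{2+\mu}.$$

The function $r\mapsto\beta_r$ is concave, so $\beta_r\ge r\beta_2/2\ge r/3$ on $(0,2]$. Therefore $p\ge rm_\sigma/(6+rm_\sigma)\ge\frac17\min\{1,rm_\sigma\}$. ∎

## B Lower Bounds

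Let $H_2$ be the binary entropy in nats. Suppose that the teacher is indexed by a variable $\zeta$ that is uniform on $K\ge2$ points. The data carry at most $N\,I(\zeta;y\mid Z)$ nats about $\zeta$. Since $H_2(1/4)+\frac14\log(K-1)<\frac56\log K$, Fano's inequality shows that every test errs with probability at least $1/4$ whenever

$$N\,I(\zeta;y\mid Z)\le\tfrac16\log K.\tag{8}$$

### B.1 Proof of Theorem 2

**Step 1: A packing.** We use the Gilbert–Varshamov argument. Let $k=s-1$ and $l=n-1$. Consider the vectors in $\mathbb R^l$ with exactly $k$ nonzero entries, each equal to $\pm1/\sqrt k$. Two of them at distance less than $1/2$ share more than $7k/8$ signed entries. The fraction lying that close to a given one is at most

$$e^{kH_2(1/8)}\Big(\frac k{2l}\Big)^{7k/8}\le e^{-k\log(el/k)/5}.$$

Greedy selection gives a $1/2$-separated family of size $K$, with $\log K\ge d/10$.

Let $\zeta$ be uniform on this family. For $r\in(0,1]$, put $w_\zeta=(r\zeta,1)/\sqrt{1+r^2}\in\Sigma_s$. These teachers are $r/3$-separated.

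**Step 2: The information in one label.** Let $u_j$ be the last coordinate of $z_j$, and let $b_j=\theta(z_j^\top w_\zeta)$. The label is a function of the bits $b_j$ with $|v_j|>\sigma$ and of

$$y'=\sum_{|v_j|\le\sigma}v_jb_j+\xi.$$

Hence

$$I(\zeta;y\mid Z)\le\sum_{|v_j|>\sigma}H(b_j\mid u_j)+I(\zeta;y'\mid Z).$$

Given $u_j$, the bit $b_j$ equals one with probability $\Phi(u_j/r)$. Therefore

$$H(b_j\mid u_j)\le\frac r{\sqrt{2\pi}}\int_{\mathbb R}H_2(\Phi(x))\,dx\le Cr.$$

If $\sigma=0$, then $y'=0$. Otherwise, bound $I(\zeta;y'\mid Z)$ by the mean relative entropy to the law $\mathcal N(\sum_{|v_j|\le\sigma}v_j\theta(u_j),\sigma^2)$, which does not depend on $\zeta$. Given $\zeta$, the differences $b_j-\theta(u_j)$ are independent and centered, with variance $\arctan(r)/\pi$. Thus

$$I(\zeta;y'\mid Z)\le\frac r{2\pi\sigma^2}\sum_{|v_j|\le\sigma}v_j^2.$$

Altogether, $I(\zeta;y\mid Z)\le C'rm_\sigma$. Condition (8) holds for $r=\min\{1,d/(60C'Nm_\sigma)\}$. An estimator with error less than $r/6$ identifies $\zeta$, which proves the theorem. ∎

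### B.2 Proof of Theorem 3(b)

Let $\zeta=w^*$ be uniform on $\mathbb Q_1$. The label has variance $\|v\|^2/4+\sigma^2$. Since the Gaussian law maximizes entropy at a given variance,

$$I(\zeta;y\mid Z)\le\frac12\log\Big(1+\frac{\|v\|^2}{4\sigma^2}\Big)\le\frac{\|v\|^2}{8\sigma^2}.$$

The left side of (8) is then at most $n/16$, which is less than $\frac16\log2^n$. ∎

### B.3 Proof of Theorem 4(a)

Replacing $z_j$ by $v_jz_j$ and shifting the labels by a known constant reduces to $v=(1,\dots,1)$. By conditioning on its internal randomness, we may take the estimator to be deterministic. For every fixed $w$, the label $y(w;Z)$ has the $\mathrm{Bin}(m,1/2)$ law. Denote its mass function by $b$.

**Step 1: Two filters with the same label.** Let $w,w'$ make an angle $\pi\gamma$, with $0<\gamma\le1/2$. Condition on the activations of $w$, and suppose that $k$ of them equal one. Each activation changes under $w'$ independently with probability $\gamma$. The labels agree exactly when independent $\mathrm{Bin}(k,\gamma)$ and $\mathrm{Bin}(m-k,\gamma)$ variables coincide.

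By Fourier inversion, every atom of $\mathrm{Bin}(l,\gamma)$ is at most

$$\frac1{2\pi}\int_{-\pi}^\pi e^{-2l\gamma(1-\gamma)x^2/\pi^2}dx\le\frac1{\sqrt{l\gamma(1-\gamma)}}.$$

One of the two binomials has at least $m/2$ trials. Hence

$$\mathbb P\big(y(w;Z)=y(w';Z)=k\big)\le\frac{2\,b(k)}{\sqrt{m\gamma}}.\tag{9}$$

The Cauchy–Schwarz inequality with weights $1+(k-m/2)^2/m$ also gives

$$\Big(\sum_k\sqrt{b(k)}\Big)^2\le\tfrac54\big(1+\pi\sqrt m\big)\le6\sqrt m.\tag{10}$$

**Step 2: The success probability.** Let $\mu$ be the uniform probability measure on the sphere. For $\mathbf y\in\{0,\dots,m\}^N$, let $\mathcal V_{\mathbf y}$ be the set of unit vectors that produce the labels $\mathbf y$ on the given inputs. Let $\widehat w_{\mathbf y}$ be the output of the estimator on these inputs and labels. The success probability is

$$P=\sum_{\mathbf y}\mathbb E\,\mu\big(\mathcal V_{\mathbf y}\cap\mathbb B(\widehat w_{\mathbf y},\epsilon)\big).$$

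Two unit vectors in the same ball of radius $\epsilon$ make an angle of at most $\pi\epsilon$. Let $\pi\gamma$ now be the angle between two independent uniform unit vectors. By Fubini's theorem and (9),

$$\mathbb E\Big[\mu\big(\mathcal V_{\mathbf y}\cap\mathbb B(\widehat w_{\mathbf y},\epsilon)\big)^2\Big]\le\Big(\frac2{\sqrt m}\Big)^N\,\mathbb E\big[\gamma^{-N/2}\mathbf 1_{\{\gamma\le\epsilon\}}\big]\prod_{i=1}^Nb(y_i).$$

Take square roots, sum over $\mathbf y$, and use (10). The powers of $m$ cancel, leaving

$$P^2\le12^N\,\mathbb E\big[\gamma^{-N/2}\mathbf 1_{\{\gamma\le\epsilon\}}\big].$$

The density of $\gamma$ is at most $\pi\sqrt n\,\sin^{n-2}(\pi\gamma)\le5^n\gamma^{n-2}$. Since $N\le2n-4$, integration gives $P^2\le720^n\epsilon^{n-1-N/2}$. Finally, $\sqrt{720}<27$. ∎

## C Recovery above Two Labels per Weight

### C.1 The Iteration

For $q\in[0,1)$, put $\rho=\sqrt{1-q}$, $\vartheta=\arccos q$ and $a_q=\tan(\vartheta/2)/(2\pi)$. For $h\in\mathbb R^m$, define $g_q(h,y)\in\mathbb R^m$ by

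$$[g_q(h,y)]_j=\frac\rho{ma_q}\,v_j\,\phi(h_j/\rho)\Big(y-\sum_{k=1}^mv_k\Phi(h_k/\rho)\Big).$$

This is a backward pass with a Gaussian window of width $\rho$, applied to a smoothed forward pass. It is bounded and Lipschitz in $h$, uniformly over $|y|\le m$.

**Lemma 4.** Let $H\sim\mathcal N(0,qI_m)$ and $\chi\sim\mathcal N(0,I_m)$ be independent. Put $U=H+\rho\chi$, $y=v^\top\theta(U)$ and $g=g_q(H,y)$. Then

$$\mathbb E[U^\top g]=\rho^2,\qquad\mathbb E[\operatorname{div}_hg]=-1,\qquad0<\Gamma(q):=\mathbb E\|g\|^2\le2\rho^2+\frac{\pi\rho}{\sqrt2\,m}.$$

*Proof.* Write $\phi_j=\phi(H_j/\rho)$ and $\Phi_j=\Phi(H_j/\rho)$. Given $H$, the residual $y-\sum_kv_k\Phi_k$ has mean zero and variance $\sum_k\Phi_k(1-\Phi_k)>0$. Its conditional covariance with $\chi_j$ is $v_j\phi_j$. A Gaussian integral gives

$$\mathbb E\phi_j^2=\frac1{2\pi}\sqrt{\frac{1-q}{1+q}}=a_q.$$

These facts prove the first identity. They also prove the second, because the terms containing $\phi'$ multiply the centered residual.

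Next, $\mathbb E[\Phi_k(1-\Phi_k)]$ is the probability that two standard normals with correlation $q$ have signs $(+,-)$. It equals $\vartheta/(2\pi)$. Use this for $k\ne j$, and use $\Phi_j(1-\Phi_j)\le1/4$ for $k=j$. Then

$$\Gamma(q)\le\frac{\rho^2}{a_q}\Big(\frac\vartheta{2\pi}+\frac1{4m}\Big)\le\rho^2\Big(2+\frac\pi{m\vartheta}\Big),$$

since $\tan(\vartheta/2)\ge\vartheta/2$. The claim follows from $\vartheta\ge\sqrt2\rho$. ∎

Stack the inputs into $\mathcal Z\in\mathbb R^{Nm\times n}$, and let $g_q$ act separately on the block of each sample. Start from $q_0=0$, $w^0=0$ and $h^0=0$, and iterate

$$\begin{aligned}q_{t+1}&=\frac\alpha{\alpha+\Gamma(q_t)},&g^t&=g_{q_t}(h^t,\mathbf y),\\w^{t+1}&=q_{t+1}\Big(w^t+\frac1N\mathcal Z^\top g^t\Big),\qquad&h^{t+1}&=\mathcal Zw^{t+1}-\frac{q_{t+1}}\alpha g^t.\end{aligned}\tag{11}$$

### C.2 State Evolution

We use the following consequence of [4, Theorem 1 and Corollary 2].

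**Theorem 6 (Berthier, Montanari and Nguyen).** Let $\mathbf A\in\mathbb R^{L\times n'}$ have independent $\mathcal N(0,1/L)$ entries, with $L/n'$ tending to a positive finite limit. Let $u^0\in\mathbb R^{n'}$ be deterministic. Let $e_t:\mathbb R^{n'}\to\mathbb R^{n'}$ and $f_t:\mathbb R^L\to\mathbb R^L$ be deterministic maps, each Lipschitz uniformly in the dimension. Assume that

$$\|u^0\|^2,\quad\|e_0(u^0)\|^2,\quad\mathbb E\langle e_0(u^0),e_t(\zeta)\rangle,\quad\mathbb E\langle e_t(\zeta),e_{t'}(\zeta')\rangle,\quad\mathbb E\langle f_t(\zeta),f_{t'}(\zeta')\rangle$$

have finite limits after division by $L$, whenever the coordinate pairs of $(\zeta,\zeta')$ are independent centered Gaussians with a fixed covariance. With $\chi$ standard Gaussian, define

$$\nu_0=\lim\frac{\|e_0(u^0)\|^2}L,\qquad\tau_{t+1}=\lim\frac{\mathbb E\|f_t(\sqrt{\nu_t}\chi)\|^2}L,\qquad\nu_{t+1}=\lim\frac{\mathbb E\|e_{t+1}(\sqrt{\tau_{t+1}}\chi)\|^2}L,$$

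and assume that these numbers are positive. With $f_{-1}=0$, consider

$$x^t=\mathbf Ae_t(u^t)-b_tf_{t-1}(x^{t-1}),\qquad u^{t+1}=\mathbf A^\top f_t(x^t)-d_te_t(u^t),$$

where $b_t=\frac1L\mathbb E\operatorname{div}e_t(\sqrt{\tau_t}\chi)+o(1)$ and $d_t=\frac1L\mathbb E\operatorname{div}f_t(\sqrt{\nu_t}\chi)+o(1)$. Then, for fixed $t\ge1$, every uniformly pseudo-Lipschitz function of $x^t$ differs by $o_{\mathbb P}(1)$ from its expectation at $\sqrt{\nu_t}\chi$. The same holds for $u^t$ and $\sqrt{\tau_t}\chi$.

The only test functions we need are $\|\cdot\|^2/L$ and functions with Lipschitz constant $O(L^{-1/2})$. Both are uniformly pseudo-Lipschitz in the sense of [4].

**Lemma 5.** For fixed $t$, the iterates (11) satisfy $\langle w^t,w^*\rangle\to q_t$ and $\|w^t\|^2\to q_t$ in probability.

*Proof.* The iteration is equivariant under rotations, so take $w^*=(0,\dots,0,1)$. Put $L=Nm$ and $n'=n-1$, and write $\mathcal Z=[\sqrt L\,\mathbf A,\ \mathbf U]$. The labels depend only on $\mathbf U$. Realize the blocks of $\mathbf U$ as an initial segment of one infinite independent sequence, and condition on that sequence.

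Apply Theorem 6 with $u^0=(1,\dots,1)$, with $e_0$ the identity, and with the constant map $f_0=g_0(0,\mathbf y)$. Then $\nu_0>0$, we can take $d_0=0$, and $u^0$ has no effect on later iterates. For $t\ge1$, take

$$e_t(u)=mq_tu,\qquad f_t(x)=g_{q_t}(x+q_t\mathbf U,\mathbf y).$$

The required limits for the linear maps $e_t$ exist. Those for $f_t$ are averages, over the blocks of $\mathbf U$, of bounded functions that are continuous off the coordinate hyperplanes. The empirical law of the blocks converges weakly to $\mathcal N(0,I_m)$ almost surely, so all these limits exist simultaneously.

If $\nu_t=q_t(1-q_t)$, then one block of $(q_t\mathbf U+\sqrt{\nu_t}\chi,\ \mathbf U)$ has, unconditionally, the law of $(H,U)$ in Lemma 4 with $q=q_t$. The constant map $f_0$ corresponds to $q=0$ in that lemma. Induction therefore gives, for all $t\ge0$,

$$\tau_{t+1}=\frac{\Gamma(q_t)}m>0,\qquad\nu_{t+1}=\frac{q_{t+1}^2\Gamma(q_t)}\alpha=q_{t+1}(1-q_{t+1})>0.$$

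For $t\ge1$ we may take $b_t=q_t/\alpha$ and, by Lemma 4, $d_t=-1/m$.

Define $\widetilde w^0=0$ and $\widetilde h^0=0$, and for $t\ge1$ put

$$\widetilde w^t=\big(e_t(u^t)/\sqrt L,\ q_t\big),\qquad\widetilde h^t=x^t+q_t\mathbf U.$$

Theorem 6, Lemma 4 and the law of large numbers give

$$\|\widetilde w^t\|^2\to q_t,\qquad\frac1N\mathbf U^\top f_t(x^t)\to1-q_t$$

in probability. Substitution shows that $(\widetilde w^t,\widetilde h^t)$ satisfies (11) exactly, except in the last coordinate of the weight update. There, (11) would give $q_{t+1}(q_t+\mathbf U^\top f_t(x^t)/N)=q_{t+1}+o_{\mathbb P}(1)$ in place of $q_{t+1}$.

The maps $g_{q_t}$ are Lipschitz, and $\|\mathcal Z\|_{\mathrm{op}}=O_{\mathbb P}(\sqrt n)$. A final induction on $t$ gives

$$\|w^t-\widetilde w^t\|+n^{-1/2}\|h^t-\widetilde h^t\|\to0$$

in probability, which proves the lemma. ∎

### C.3 Proofs of Theorem 4(b) and Corollary 1

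*Proof of Theorem 4(b).* Put $\rho_t=\sqrt{1-q_t}$ and $\rho_*=\pi/(\sqrt2(\alpha-2)m)$. By Lemma 4,

$$\rho_{t+1}^2\le\frac{\Gamma(q_t)}\alpha\le\frac2\alpha\rho_t^2+\Big(1-\frac2\alpha\Big)\rho_*\rho_t.$$

Using $\rho_*\rho_t\le(\rho_*^2+\rho_t^2)/2$, we get

$$\rho_{t+1}^2-\rho_*^2\le\Big(\frac12+\frac1\alpha\Big)(\rho_t^2-\rho_*^2).$$

Output $\widehat w=w^T/\|w^T\|$. By Lemma 5, $\|\widehat w-w^*\|^2$ converges in probability to

$$2-2\sqrt{q_T}\le2\rho_T^2\le\frac{\pi^2}{(\alpha-2)^2m^2}+2\Big(\frac12+\frac1\alpha\Big)^T.$$

Since $\alpha>2$, this is less than $16/((\alpha-2)^2m^2)$ for some $T=O_\alpha(\log(2m))$. ∎

*Proof of Corollary 1.* Fix an integer $t_0\ge0$ with $2^{1-t_0}\le c_0/2$. Choose $m_0\ge2/c_0$ so that $8/((\alpha-2)m_0)\le2^{1-t_0}$. Project the estimate from Theorem 4(b) onto $\mathbb Q_1$. This at most doubles its error, so the projection lies in $\mathbb B(w^*,2^{1-t_0})$ with probability tending to one.

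For $N\ge2n$ and $r\le2^{1-t_0}$, we have $\Lambda_r=c_0N\min\{1,rm\}\ge4nr$. Thus (2) holds at all these scales. Run Algorithm 1 from the projected estimate, starting at step $t_0$ and with $T$ as in Theorem 3. The proof of Theorem 3(a) covers all binary starting points in this ball simultaneously, so it applies to this data-dependent one. ∎
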